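# MAUVE Scores from Linear Classifiers: Rates and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

MAUVE and related summaries of divergence frontiers measure the gap between a generative model and its target. Pillutla et al. (2023) propose estimating them with a linear classifier on a fixed embedding, but give no error bound for this method. We study it when the log-likelihood ratio is an affine function of a $d$-dimensional embedding, with no further restriction on the weights or the distributions. Suppose that we have $n$ samples from each distribution and that $d\le n^\alpha$ for a fixed $\alpha<1$. We show that the minimax absolute error for the area, integral and mid-point summaries of the KL frontier is of order
$$\frac{d\log n}{n}+\frac1{\sqrt n}.$$

The main result is the lower bound. It applies to every estimator, even one that knows one of the two distributions. On an alphabet of $d$ symbols, bias correction is known to divide the term $d/n$ by a logarithm for the Jensen–Shannon divergence. For a general embedding, this term is instead multiplied by a logarithm, and the uncorrected training loss of logistic regression is rate-optimal. For $d$ closer to $n$, our bounds match up to a factor $\log(en/d)$.

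## 1 Introduction

A generative model $Q$ can miss its target $P$ by producing unrealistic samples or by omitting realistic ones. Divergence frontiers (Djolonga et al., 2020) trace the trade-off between these errors, and the MAUVE scores of Pillutla et al. (2023) reduce a frontier to one number. For text and images, the scores are estimated from embedded samples.

Pillutla et al. develop three estimation methods. For vector quantization into $k$ cells, they bound the statistical error by $O((\sqrt{k/n}+k/n)\log n)$. For nearest neighbors, they quote a nonparametric bound. The third method fits a logistic regression to frozen embeddings. It performs comparably in their experiments, but has no guarantee.

Quantization is the special case of the third method in which the embedding is one-hot. In that case, the best estimators are far better than the plug-in. The Jensen–Shannon divergence is a combination of three entropies, so it can be estimated with error $O(k/(n\log k)+(\log k)/\sqrt n)$ (Jiao et al., 2015; Wu and Yang, 2016). One might hope for a similar gain with any $d$-dimensional embedding, or at least for the rate $d/n+n^{-1/2}$ that parameter counting suggests. We show that neither is attainable, even when the classifier is correctly specified.

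### 1.1 Contributions

All results assume that the log-likelihood ratio is affine in the embedding (Definition 3).

**Error Bounds (Section 4).** For $d\le n$, we estimate every $f$-divergence that satisfies the assumptions of Pillutla et al. with error $O(\frac dn\log\frac{en}d+n^{-1/2})$. The same bound holds for MAUVE with the KL frontier, using only weighted logistic regressions. The step from divergences to MAUVE rests on a stability property in Section 3.

**Lower Bound (Section 5).** For $d\le n^\alpha$ with fixed $\alpha<1$, no estimator improves this rate for MAUVE or for any of these divergences whose generator has a logarithmically diverging slope. These include the frontier integral, the Jensen–Shannon divergence and each coordinate of the KL frontier. In particular, when $d=n^\beta$ with $1/2<\beta<1$, the optimal error for the Jensen–Shannon divergence exceeds that for $d$ cells by a factor of order at least $\log^2 n$.

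## 2 Background and Setup

We write $\bar\lambda=1-\lambda$ and denote densities of $P,Q$ by $p,q$.

### 2.1 Information Divergences

A convex generator $f$ with $f(1)=0$ defines $D_f(P\Vert Q)=\int q f(p/q)$. Its conjugate $f^*(t)=tf(1/t)$ satisfies $D_{f^*}(Q\Vert P)=D_f(P\Vert Q)$.

**Assumption 1.** The generator is twice continuously differentiable, $f'(1)=0$, and $t(1+t)f''(t)\le\kappa$ for all $t>0$.

Since $(f^*)''(1/t)=t^3f''(t)$, the assumption holds for $f^*$ with the same $\kappa$. Integration gives, for both $f$ and $f^*$,
$$0\le f(0)\le\kappa,\qquad -\kappa\log\tfrac1t\le f'(t)\le0\ \ (t\le1),\qquad 0\le f'(t)\le\kappa\ \ (t\ge1).\tag{1}$$
Thus Assumption 1 is equivalent to Assumption 9 of Pillutla et al. (2023). We single out the generators that attain the logarithm in (1).

**Definition 2.** A generator satisfying Assumption 1 is *steep* if $\liminf_{t\to0}|f'(t)|/\log(1/t)>0$, or if the same holds for $f^*$.

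### 2.2 Divergence Frontiers and Their Summaries

Let $R_\lambda=\lambda P+\bar\lambda Q$. The KL frontier is the curve
$$(K^P_\lambda,K^Q_\lambda)=\big(\mathrm{KL}(P\Vert R_\lambda),\ \mathrm{KL}(Q\Vert R_\lambda)\big),\qquad 0<\lambda<1.$$
Its linearized cost is $L_\lambda=\lambda K^P_\lambda+\bar\lambda K^Q_\lambda$, extended continuously by $L_0=L_1=0$. There are three summaries.

- $\mathrm{Mid}=L_{1/2}$ is the Jensen–Shannon divergence.
- $\mathrm{FI}=2\int_0^1L_\lambda\,d\lambda$ is the frontier integral.
- $\mathrm{MAUVE}$ is the area under the curve $(e^{-cK^P_\lambda},e^{-cK^Q_\lambda})$, joined to $(0,1)$ and $(1,0)$. The constant $c>0$ is fixed throughout.

The cost $L_\lambda$ is an $f$-divergence. Its generator $f_\lambda$ satisfies
$$f_\lambda'(t)=\lambda\log\frac t{\lambda t+\bar\lambda},\qquad f_\lambda^*=f_{\bar\lambda},\qquad t(1+t)f_\lambda''(t)=\frac{\lambda\bar\lambda(1+t)}{\lambda t+\bar\lambda}\le1.\tag{2}$$
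Hence Mid and FI have steep generators. So does each coordinate of the frontier, since the generator of $K^P_\lambda$ has second derivative $\bar\lambda^2/(t(\lambda t+\bar\lambda)^2)$.

### 2.3 The Linear Classifier Model

We identify each sample with its embedding.

**Definition 3.** The model $\mathcal M_d$ consists of all pairs of mutually absolutely continuous distributions on $\mathbb R^d$ for which $\log(dP/dQ)$ equals an affine function $\theta^\star(x)=\langle w,x\rangle+w_0$. Given independent samples $X_1,\dots,X_n\sim P$ and $X_1',\dots,X_n'\sim Q$, the minimax error for a score $\Phi$ is
$$\mathcal R_{n,d}(\Phi)=\inf_{\hat\Phi}\ \sup_{(P,Q)\in\mathcal M_d}\mathbb E\,|\hat\Phi-\Phi(P,Q)|.$$

These are the pairs for which logistic regression is correctly specified.

## 3 Properties of the Area Summary

MAUVE is a nonlinear function of the frontier, so we first relate it to the linearized costs. Put $S_\lambda=\int(p-q)^2/(\lambda p+\bar\lambda q)$. Differentiation, the Cauchy–Schwarz inequality and $(p-q)^2\le p^2+q^2$ give
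$$\frac{dK^P_\lambda}{d\lambda}=-\bar\lambda S_\lambda,\qquad \frac{d^2L_\lambda}{d\lambda^2}=-S_\lambda,\qquad \|p-q\|_1^2\le S_\lambda\le\frac1{\lambda\bar\lambda}.\tag{3}$$
For any bounded function $L$ on $(0,1)$, define
$$\mathcal C(L)=\{(x,y)\in\mathbb R_+^2:\lambda x+\bar\lambda y\ge L_\lambda\ \text{for all }\lambda\},\qquad M(L)=\int_{\mathcal C(L)}c^2e^{-c(x+y)}\,dx\,dy.$$

**Property 4.**

(a) If $L$ is the linearized cost of $(P,Q)$, then $\mathrm{MAUVE}(P,Q)=M(L)$.

(b) For all bounded $L,\tilde L$, we have $|M(L)-M(\tilde L)|\le2c\|L-\tilde L\|_\infty$.

(c) Let $L$ be the linearized cost of a pair with $\|p-q\|_1\ge1/2$. Suppose that $\tilde L\ge L$ everywhere and $\tilde L\ge L+\tau$ on $[1/4,3/4]$, where $0\le\tau\le1$. Then $M(L)-M(\tilde L)\ge c^2e^{-4c}\tau/16$.

*Proof.* (a) By a change of variables, MAUVE is the integral of $c^2e^{-c(x+y)}$ over the points that dominate some frontier point in both coordinates. Such points lie in $\mathcal C(L)$, because $\lambda K^P_\mu+\bar\lambda K^Q_\mu=L_\lambda+\mathrm{KL}(R_\lambda\Vert R_\mu)$.

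Conversely, suppose that $(x,y)$ has positive coordinates and dominates no frontier point. The open sets $\{\lambda:K^P_\lambda>x\}$ and $\{\lambda:K^Q_\lambda>y\}$ cover $(0,1)$. Neither is the whole interval, since $K^P_\lambda\le\log(1/\lambda)$ and $K^Q_\lambda\le\log(1/\bar\lambda)$. They therefore share a point $\lambda$, at which $\lambda x+\bar\lambda y<L_\lambda$.

(b) Let $\tau=\|L-\tilde L\|_\infty$. Then $\mathcal C(L)+(\tau,\tau)\subset\mathcal C(\tilde L)$, so $M(\tilde L)\ge e^{-2c\tau}M(L)\ge M(L)-2c\tau$. The other direction is symmetric.

(c) We have $\mathcal C(\tilde L)\subset\mathcal C(L)$. The difference contains the points $(K^P_\lambda,K^Q_\lambda+t)$ with $\lambda\in[1/4,3/4]$ and $0\le t<\tau$. By (3), these cover an area $\tau\int_{1/4}^{3/4}\bar\lambda S_\lambda\,d\lambda\ge\tau/16$. Their coordinates sum to at most $2\log4+1<4$. ∎

## 4 Estimation via Classification

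The classifier-based estimator of Pillutla et al. (2023, Section 4.3) averages $f$ of the fitted likelihood ratio over samples from $Q$. It is not uniformly consistent on $\mathcal M_d$, even when the exact ratio is supplied. For $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$ and $\mu\to\infty$, it tends to $f(0)$, while the divergence tends to $f(0)+f^*(0)$.

We use both samples, through the variational estimator (Nguyen et al., 2010; Kanamori et al., 2012)
$$\hat D_f=\sup_{\theta\text{ affine}}\ \frac1n\sum_{i=1}^n\Big[f'\big(e^{\theta(X_i)}\big)+(f^*)'\big(e^{-\theta(X_i')}\big)\Big].\tag{4}$$
It is based on the tangent inequality $pf'(t)+q(f^*)'(1/t)\le qf(p/q)$, which is an equality at $t=p/q$.

### 4.1 Estimation Error Bounds

**Theorem 5.** Let $1\le d\le n$ and $(P,Q)\in\mathcal M_d$. Under Assumption 1, for an absolute constant $C$,
$$\mathbb E\,|\hat D_f-D_f(P\Vert Q)|\le C\kappa\left(\frac dn\log\frac{en}d+\frac1{\sqrt n}\right).$$

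For a one-hot embedding, the supremum in (4) separates over the cells, and $\hat D_f$ is the plug-in estimator. For distributions with a common support, Theorem 5 thus sharpens the distribution-free bound in Theorem 10 of Pillutla et al. (2023) and extends it to general embeddings.

### 4.2 Towards a Practical Algorithm

For $f=f_\lambda$, the problem (4) is a logistic regression with class weights $\lambda$ and $\bar\lambda$. Its value is the binary entropy of $\lambda$ minus the optimal training loss. This gives the following procedure.

1. Set $T=\lceil\sqrt n\rceil+1$ and compute $\hat L_\lambda=\hat D_{f_\lambda}$ for $\lambda=1/T,\dots,(T-1)/T$.
2. Set $\hat L_0=\hat L_1=0$ and interpolate linearly.
3. Return $M(\hat L)$, $2\int_0^1\hat L_\lambda\,d\lambda$ and $\hat L_{1/2}$.

**Theorem 6.** For $1\le d\le n$ and $(P,Q)\in\mathcal M_d$,
$$\mathbb E\,\|\hat L-L\|_\infty\le C\left(\frac dn\log\frac{en}d+\frac1{\sqrt n}\right).$$
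The outputs estimate MAUVE, FI and Mid with expected errors at most $2c$, $2$ and $1$ times this bound, respectively.

Both theorems are proved in Appendix A.

## 5 Tightness of the Error Bounds

These estimators evaluate a classifier on its own training data. Their logarithm could therefore be an overfitting effect that a better method would remove. Our main result shows that it cannot be removed.

**Theorem 7.** Fix $\alpha\in(0,1)$. Let $\Phi$ be MAUVE, or $D_f$ for a steep generator $f$. There is a constant $c_0>0$, depending only on $\alpha$ and $\Phi$, such that for all $n\ge2$ and $1\le d\le n^\alpha$,
$$\mathcal R_{n,d}(\Phi)\ge c_0\left(\frac{d\log n}n+\frac1{\sqrt n}\right).$$
For MAUVE, FI and Mid, the bound also holds for estimators that are told $P$, and for estimators that are told $Q$.

We make three remarks. First, Theorems 5–7 determine the minimax rate throughout the range $d\le n^\alpha$. Second, for the three summaries, unlimited samples from the generative model do not improve the rate if only $n$ real samples are available. Third, the hard pairs can be taken to have finite support in the unit ball and weights of norm polynomial in $n$ (Remark 13).

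Outside this range, we have a weaker bound that adapts an argument of Kong and Valiant (2018).

**Proposition 8.** For $\Phi$ as in Theorem 7 and all $n,d\ge1$, we have $\mathcal R_{n,d}(\Phi)\ge c_\Phi(\min\{1,d/n\}+n^{-1/2})$ with $c_\Phi>0$.

*Proof sketch of Theorem 7.* The distribution $Q$ puts mass $\varepsilon\asymp d/n$ in thin tubes around the graphs of random polynomials. The distribution $P$ is fixed and spread over the surrounding space. If the tubes have width $\delta\ge\varepsilon$, the likelihood ratio $dQ/dP$ inside them is about $\varepsilon/\delta$. They then lower a steep divergence by order $\varepsilon\log(\delta/\varepsilon)$. So it suffices to hide a polynomial change in the width.

Two obstacles arise. The first is that the embedding must contain the square of each polynomial, which ordinarily squares the dimension. Univariate polynomials avoid this cost, but then two samples with nearby inputs reveal the width. We use polynomials of degree about $\log n$ in one variable and of degree one in a constant number of others. Their squares span $O(\log n)$ dimensions, and their Gram matrices have negative moments of high order (Lemma 10).

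The second obstacle is that an average noise level can be estimated without learning the regression function (Dicker, 2014). We therefore give each tube its own random width and match many moments of the squared widths under two priors. The full proof is in Appendix B. ∎

## 6 Related Work

**Divergence Frontiers.** Liu et al. (2021) and Pillutla et al. (2023) bound the errors of quantized estimators. On finite alphabets, polynomial approximation improves on the plug-in for entropy (Jiao et al., 2015; Wu and Yang, 2016) and for several divergences (Han et al., 2016). Theorem 7 shows that, for steep generators, this gain does not extend to general embeddings.

**Classifier-Based Estimation.** Kanamori et al. (2012) study density-ratio models asymptotically in fixed dimension. Nguyen et al. (2010), Sreekumar and Goldfeld (2022) and Bach (2026) obtain rates under boundedness or smoothness conditions.

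The closest work on the upper bound is Chardon et al. (2026). They show that the worst-case log-likelihood ratio in logistic regression has order $d\log(en/d)$ for $n\ge d\ge3$. Our Lemma 9 carries their upper bound, and the Shtarkov-sum argument behind it, from the logistic loss to Assumption 1. Their lower bound concerns one statistic and leaves room for correcting it. Theorem 7 concerns all estimators.

**Estimating Learnability.** Kong and Valiant (2018) show that, with arbitrary covariates, $\Omega(d)$ samples are needed to tell noiseless linear labels from pure noise. Chen et al. (2026) show that testing halfspaces from samples is as hard as learning them, improving on Blais et al. (2021). To our knowledge, earlier arguments give at best $d/n+n^{-1/2}$ for our problem. Theorem 7 gains a factor $\log n$ in the first term and allows one distribution to be known.

Several tools in our proof are classical. Moment-matching priors go back to Lepski et al. (1999). The matrix polynomials in Lemma 10 are built one constraint at a time, as in matrix rational interpolation (e.g., Beckermann and Labahn, 1994).

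## 7 Recommendations and Limitations

When a linear classifier is adequate and $d\le n^\alpha$, the training losses of Section 4.2 give rate-optimal scores. Sample splitting and bias correction may help on particular data, but they cannot improve the worst-case order.

Our results have three limitations. The constant $c_0$ decays rapidly as $\alpha\to1$, and for $d=n^{1-o(1)}$ a factor $\log(en/d)$ remains between the bounds. The lower bound does not cover generators that are not steep, such as that of the $\chi^2$ mid-point summary. Finally, the construction uses extreme likelihood ratios, so it does not apply under a constant bound on the ratio.

## Appendix A. Proofs of the Upper Bounds

Let $\tilde D_f$ be the objective in (4) at $\theta=\theta^\star$. It is unbiased for $D_f(P\Vert Q)$. Put
$$\Lambda_f=n(\hat D_f-\tilde D_f)\ge0,\qquad V=\log\Big(2\sqrt n\sum_{j\le d+1}\binom{2n}j\Big).$$
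For $d\le n$, we have $V\le Cd\log(en/d)$.

**Lemma 9.** Under Assumption 1, $\mathbb E\exp(\Lambda_f/\kappa)\le e^V$.

*Proof.* For real $\theta$, put $u_1(\theta)=f'(e^\theta)$ and $u_0(\theta)=(f^*)'(e^{-\theta})$. Then $u_1'\ge0$, $u_0'=-e^\theta u_1'$ and $0\le u_1'-u_0'\le\kappa$.

Fix a real number $\theta^\star$ and let $\eta_1=1-\eta_0=1/(1+e^{-\theta^\star})$. Define
$$a_y(\theta)=\eta_y\exp\big((u_y(\theta)-u_y(\theta^\star))/\kappa\big),\qquad y\in\{0,1\}.$$
The quantity $\log(a_1/a_0)$ lies between $\theta^\star$ and $\theta$. Hence
$$(a_0+a_1)'=\kappa^{-1}u_1'\,(a_1-e^\theta a_0)$$
is nonnegative to the left of $\theta^\star$ and nonpositive to the right. It follows that $a_0+a_1\le1$.

Now draw $2n$ independent labeled points $(x_i,Y_i)$. The label is a fair bit, and the point comes from $P$ if $Y_i=1$ and from $Q$ otherwise. Set
$$\Lambda=\sup_{\theta\text{ affine}}\sum_i\big[u_{Y_i}(\theta(x_i))-u_{Y_i}(\theta^\star(x_i))\big].$$
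Given the points, the labels are independent with log-odds $\theta^\star(x_i)$. Writing $a_{i,y}$ for the corresponding functions, we get
$$\mathbb E[e^{\Lambda/\kappa}\mid x_1,\dots,x_{2n}]=\sum_{y\in\{0,1\}^{2n}}\sup_\theta\prod_ia_{i,y_i}(\theta(x_i)).$$

Let $U_i$ be independent and uniform on $[0,1]$. Since $a_{i,0}\le1-a_{i,1}$, each product is at most the probability that the pattern $(\mathbf 1\{U_i<a_{i,1}(\theta(x_i))\})_i$ equals $y$. The sum is therefore at most the expected number of patterns obtained as $\theta$ varies.

Each $a_{i,1}$ is continuous and nondecreasing. So, given $U$, the patterns have the form $(\mathbf 1\{\theta(x_i)>h_i\})_i$ for fixed $h_i\in[-\infty,\infty]$. This class has VC dimension at most $d+1$, and Sauer's lemma bounds its size by $\sum_{j\le d+1}\binom{2n}j$.

Finally, the event $\sum_iY_i=n$ has probability at least $1/(2\sqrt n)$. Conditionally on it, $\Lambda$ has the law of $\Lambda_f$. ∎

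*Proof of Theorem 5.* Jensen's inequality and Lemma 9 give $\mathbb E\Lambda_f\le\kappa V$. Since $P(\theta^\star\le-t)\le e^{-t}$, the bounds (1) imply $\mathbb E_P\,u_1(\theta^\star)^2\le3\kappa^2$. Likewise $\mathbb E_Q\,u_0(\theta^\star)^2\le3\kappa^2$. The expected error is thus at most $\kappa V/n+\kappa\sqrt{6/n}$. ∎

*Proof of Theorem 6.* We bound three errors. First, Lemma 9 and (2) give $\mathbb E\max_\lambda\Lambda_{f_\lambda}\le V+\log T$, where the maximum runs over the grid.

Second, put $r=q/p$. The contribution of the $P$-sample to $\tilde D_{f_\lambda}$ is the empirical mean of $h_\lambda=-\lambda\log(\lambda+\bar\lambda r)$. We have $h_0=0$ and
$$|\partial_\lambda h_\lambda|\le|\log(\lambda+\bar\lambda r)|+\frac{\lambda|1-r|}{\lambda+\bar\lambda r}\le\log\frac1\lambda+\sqrt r+1+\sqrt{r/\bar\lambda}.$$
Let $P_n$ be the empirical measure. As $\mathbb E_P\,r=1$,
$$\mathbb E\sup_\lambda|(P_n-P)h_\lambda|\le\frac1{\sqrt n}\int_0^1\|\partial_\lambda h_\lambda\|_{L^2(P)}\,d\lambda\le\frac5{\sqrt n}.$$
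The same bound holds for the $Q$-sample.

Third, by (3), linear interpolation of $L$ on a grid interval $[a,b]$ has error at most
$$\int_a^b\frac{(\lambda-a)(b-\lambda)}{b-a}\,S_\lambda\,d\lambda\le\int_a^b\frac{\min\{\lambda,\bar\lambda\}}{\lambda\bar\lambda}\,d\lambda\le\frac2T.$$
Hence $\mathbb E\|\hat L-L\|_\infty\le(V+\log T)/n+12/\sqrt n$. The claim for MAUVE follows from Property 4(a) and (b). ∎

## Appendix B. Proofs of the Lower Bounds

We use Le Cam's method. Let $\Pi_0,\Pi_1$ be priors on $\mathcal M_d$ under which the laws of the data are within total variation distance $1/2$. Suppose that $\mathbb E_{\Pi_i}|\Phi(P,Q)-\Phi_i|\le\xi$ for two constants $\Phi_0,\Phi_1$. Then
$$\mathcal R_{n,d}(\Phi)\ge|\Phi_0-\Phi_1|/4-\xi.\tag{5}$$
To see this, integrate $|\hat\Phi-\Phi_0|+|\hat\Phi-\Phi_1|\ge|\Phi_0-\Phi_1|$ against the minimum of the two laws, which has mass at least $1/2$.

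### B.1 The Construction

In Sections B.1–B.3, we assume that $n^{1/3}\le d\le n^\alpha$ and that $n$ is large in terms of $\alpha$. Define the constants
$$J=\Big\lceil\frac3{1-\alpha}\Big\rceil,\qquad s=8J,\qquad\Gamma=J^J4^{2J+1},$$
and the parameters
$$m=\lceil\log n\rceil,\qquad B=\Big\lfloor\frac d{6s^2m}\Big\rfloor,\qquad\varepsilon=\frac{Bm}{\Gamma n},\qquad\delta=n^{-(1-\alpha)/2}.$$
They satisfy
$$\log^2n\le B\le n,\qquad\frac1n\le\frac d{12s^2\Gamma n}\le\varepsilon\le\delta^2\le\frac1{16},\qquad\delta^{2J}\le n^{-3}.\tag{6}$$

**Distributions.** The sample space consists of a point $\star$ and the tuples
$$(b,t,z,y)\in\{1,\dots,B\}\times[0,\tfrac12]\times\mathbb R^s\times\mathbb R.$$
We call $b$ the block. Under both distributions, a tuple has independent $b,t,z$, where $b$ and $t$ are uniform and $z\sim\mathcal N(0,I_s)$. Let $\zeta$ be an independent standard normal variable.

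- Under $P$, the sample is $\star$ with probability $1/2$. Otherwise it is a tuple with $y=\zeta$.
- Under $Q$, the sample is $\star$ with probability $1-\varepsilon$. Otherwise it is a tuple with
$$y=\mu_b(t,z)+\sqrt{v_b}\,\zeta,\qquad\mu_b(t,z)=\sum_{l=0}^m\langle g_{b,l},z\rangle\,t^l.$$

The parameters of $Q$ are $g_{b,l}\in\mathbb R^s$ and $v_b>0$. The distribution $P$ does not depend on them.

**Embedding.** The ratio $r=dQ/dP$ equals $2-2\varepsilon$ at $\star$. On block $b$,
$$\log r=\log\frac{2\varepsilon}{\sqrt{v_b}}+\frac{y^2}2-\frac{(y-\mu_b(t,z))^2}{2v_b}.\tag{7}$$
This is a linear combination of the monomials
$$1,\qquad y^2,\qquad yz_it^l\ \ (l\le m),\qquad z_iz_jt^l\ \ (l\le2m).$$
There are at most $2+s(m+1)+s^2(2m+1)\le6s^2m$ of them. Give each block its own copy of these features, equal to zero outside that block, and pad with zeros to dimension $d$. The point $\star$ maps to the origin.

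For all parameter values, $\log r$ is an affine function of this one embedding. The embedded pair therefore lies in $\mathcal M_d$ and has the same $f$-divergences as $(P,Q)$. We let the estimator see the original samples, which can only help it.

**Priors.** Under both priors, the $g_{b,l}$ are independent $\mathcal N(0,I_s)$ vectors and
$$v_b=\varepsilon^2+j_b\delta^2.$$
The $j_b$ are independent of each other and of the coefficients. Each is $\mathrm{Binomial}(J,1/2)$, conditioned to be even under $\Pi_0$ and odd under $\Pi_1$. So $j_b=0$ has probability $\omega_0=2^{1-J}$ under $\Pi_0$ and $\omega_1=0$ under $\Pi_1$.

### B.2 The Priors Are Indistinguishable

Take $N$ independent copies $(t_i,z_i)$ of $(t,z)$. Let $\psi_i=(t_i^lz_i)_{l=0}^m\in\mathbb R^{s(m+1)}$, and let $G=(\langle\psi_i,\psi_j\rangle)_{i,j\le N}$ be their Gram matrix.

**Lemma 10.** If $1\le N\le m$, then $\mathbb E\,\lambda_{\min}(G)^{-J}\le N^J4^{(J+1)N}$.

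*Proof.* Let $\rho_i$ be the distance from $\psi_i$ to the span of the other vectors. We bound $\rho_N$ from below by constructing vectors orthogonal to $\psi_1,\dots,\psi_{N-1}$.

Define $s\times s$ matrix polynomials, starting from $U_0=I$. For $j=1,\dots,N-1$, choose a unit vector $e_j$ of which $U_{j-1}(t_j)^\top z_j$ is a multiple, and set
$$U_j(t)=U_{j-1}(t)\big(I-e_je_j^\top+(t-t_j)e_je_j^\top\big).$$
Write $U(t)=U_{N-1}(t)=\sum_{l=0}^mA_lt^l$. It has the following three properties.

1. We have $z_j^\top U(t_j)=0$ for $j<N$. Step $j$ creates this identity, and later right multiplications preserve it.
2. We have $\sum_l\|A_l\|\le2^N$, because both coefficients of each factor have operator norm at most one.
3. For $t\in[0,1/2]$, we have $\|U(t)\|\le1$ and $\det U(t)=\prod_{j<N}(t-t_j)$.

For any unit vector $e$, the vector $(A_le)_{l=0}^m$ has norm at most $2^N$ and is orthogonal to $\psi_1,\dots,\psi_{N-1}$. Its inner product with $\psi_N$ is $z_N^\top U(t_N)e$. Maximizing over $e$ gives
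$$\rho_N\ge2^{-N}\|U(t_N)^\top z_N\|.$$

Put $H=\prod_{j<N}|t_N-t_j|$. The $8J$ singular values of $U(t_N)$ are at most one, and their product is $H$. Hence the largest $4J$ of them are at least $H^{1/(4J)}$. Let $\chi$ be the norm of the projection of $z_N$ on the corresponding left singular vectors. Then
$$\rho_N\ge2^{-N}H^{1/(4J)}\chi.$$
The vector $z_N$ is independent of $U(t_N)$. So $\chi^2$ is a chi-squared variable with $4J$ degrees of freedom, independent of $H$, and
$$\mathbb E\chi^{-2J}=\prod_{i=1}^J(4J-2i)^{-1}\le1.$$
For each $t\in[0,1/2]$, we have $\mathbb E|t-t_j|^{-1/2}=4(\sqrt t+\sqrt{1/2-t})\le4$. Conditioning on $t_N$ gives $\mathbb EH^{-1/2}\le4^N$. Therefore $\mathbb E\rho_N^{-2J}\le4^{(J+1)N}$.

By symmetry, the same bound holds for every $\rho_i$. In particular, $G$ is almost surely invertible. Since $(G^{-1})_{ii}=\rho_i^{-2}$,
$$\lambda_{\min}(G)^{-J}\le(\operatorname{tr}G^{-1})^J\le N^{J-1}\sum_i\rho_i^{-2J}.$$
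Taking expectations completes the proof. ∎

**Lemma 11.** The laws of the data under $\Pi_0$ and $\Pi_1$ are within total variation distance $4/n$.

*Proof.* Condition on all the data except the $y$-coordinates of the $Q$-sample. These variables are independent of the parameters and have the same law under both priors. Given them, the $y$-vectors of different blocks are independent. It suffices to sum the expected conditional distances over the blocks.

Consider a block containing $N$ samples from $Q$, where $1\le N\le m$. Integrate out its Gaussian coefficients. Given $v_b=v$, the $y$-vector then has the density $F_v$ of $\mathcal N(0,G+vI)$. The difference between its densities under the two priors is
$$2^{1-J}\sum_{j=0}^J(-1)^j\binom Jj F_{\varepsilon^2+j\delta^2}.$$
Up to sign, the sum is a $J$-th finite difference with step $\delta^2$. Its $L^1$ norm is therefore at most $\delta^{2J}\sup_{v>0}\|\partial_v^JF_v\|_1$.

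Let $\sigma^2=\lambda_{\min}(G)$, and let $\gamma$ be the density of $\mathcal N(0,(\sigma^2/J)I_N)$. Then $F_v$ is the convolution of $J$ copies of $\gamma$ with $\mathcal N(0,G+(v-\sigma^2)I)$. The heat equation gives $\partial_v^JF_v=(\frac12\Delta)^JF_v$, where $\Delta$ is the Laplacian. Direct differentiation gives $\|\frac12\Delta\gamma\|_1\le JN/\sigma^2$. Placing one Laplacian on each copy of $\gamma$ yields
$$\|\partial_v^JF_v\|_1\le(JN/\sigma^2)^J.$$
By Lemma 10 and $N\le2^N$, the expected distance for this block, given $N$, is at most
$$\delta^{2J}J^JN^{2J}4^{(J+1)N}\le\delta^{2J}\Gamma^N.$$
The distance is zero if $N=0$, and at most one if $N>m$.

The count $N$ is binomial with mean $n\varepsilon/B=m/\Gamma$. Hence $\mathbb E\Gamma^N\le e^m\le en$. Markov's inequality and $\Gamma\ge e^3$ give $\mathbb P(N>m)\le(e/\Gamma)^m\le n^{-2}$. By (6), the total distance is at most $B(en\delta^{2J}+n^{-2})\le4/n$. ∎

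### B.3 The Scores Are Separated

For $\omega\in[0,1]$, define a pair of distributions on four points:
$$P_\omega=\big(\tfrac12,\ (1-\omega)\delta,\ \omega\varepsilon,\ \tfrac12-(1-\omega)\delta-\omega\varepsilon\big),\qquad Q_\omega=\big(1-\varepsilon,\ (1-\omega)\varepsilon,\ \omega\varepsilon,\ 0\big).$$
Write $D_f[\omega]=D_f(P_\omega\Vert Q_\omega)$. These pairs serve only as reference points.

**Lemma 12.**

(a) Under $\Pi_i$, there is a random variable $Z$ with $\mathbb EZ\le C_\alpha$ such that
$$|D_f(P\Vert Q)-D_f[\omega_i]|\le\kappa\varepsilon Z$$
simultaneously for all $f$ and $\kappa$ satisfying Assumption 1.

(b) For every such $f$,
$$D_f[\omega_0]-D_f[0]\ge\omega_0\varepsilon\max\{0,\ |(f^*)'(\delta)|-\kappa\}.$$

*Proof.* Define
$$\Psi(r)=\frac{f^*(r)-f^*(0)}r=\int_0^1(f^*)'(ru)\,du.$$
Assumption 1 gives $0\le r\Psi'(r)\le\kappa$. So $\Psi$ is nondecreasing, and it is $\kappa$-Lipschitz in $\log r$. Whenever $Q\ll P$ with $r=dQ/dP$, we have
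$$D_f(P\Vert Q)=\mathbb E_Pf^*(r)=f^*(0)+\mathbb E_Q\Psi(r).$$
In particular,
$$D_f[\omega]=f^*(0)+(1-\varepsilon)\Psi(2-2\varepsilon)+\varepsilon\big[(1-\omega)\Psi(\varepsilon/\delta)+\omega\Psi(1)\big].\tag{8}$$

(a) Put $r_b=1$ if $j_b=0$, and $r_b=\varepsilon/\delta$ otherwise. In the first case $v_b=\varepsilon^2$, and in the second $1\le v_b/\delta^2\le J+1$. By (7), a sample from $Q$ in block $b$ satisfies
$$|\log r-\log r_b|\le\log2+\tfrac12\log(J+1)+\tfrac12(y^2+\zeta^2).$$
Let $W$ be the mean of the right-hand side over the tuple part of $Q$, for given parameters. Averaging also over the prior gives $\mathbb E\mu_b^2\le s\sum_l4^{-l}\le4s/3$. Since $v_b\le J+1$, we get $\mathbb EW\le C_\alpha$.

Let $\hat\omega$ be the fraction of blocks with $j_b=0$. The Lipschitz property and (8) give
$$|D_f(P\Vert Q)-D_f[\hat\omega]|\le\kappa\varepsilon W,\qquad|D_f[\hat\omega]-D_f[\omega_i]|\le\kappa\varepsilon|\hat\omega-\omega_i|\log n.$$
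By (6), $\mathbb E|\hat\omega-\omega_i|\le B^{-1/2}\le1/\log n$. Take $Z=W+|\hat\omega-\omega_i|\log n$.

(b) By (8), the difference equals $\omega_0\varepsilon[\Psi(1)-\Psi(\varepsilon/\delta)]$, which is nonnegative. We have $\Psi(1)=-f^*(0)\ge-\kappa$. Since $\varepsilon/\delta\le\delta$, we also have $\Psi(\varepsilon/\delta)\le(f^*)'(\delta)\le0$. ∎

### B.4 Full Proofs of the Lower Bounds

The model is invariant under exchanging $P$ and $Q$. For $\Phi=D_f$, we may therefore assume that the steepness condition holds for $f^*$.

*Proof of Theorem 7.* We treat the two terms separately.

**The term $n^{-1/2}$.** On two points, take $P=(1/2,1/2)$ and $Q=(a,1-a)$. Every such pair with $0<a<1$ lies in $\mathcal M_d$. Choose $a_0\le1/4$ with $(f^*)'(2a_0)<0$. For $a\le a_0$,
$$\frac d{da}D_f(P\Vert Q)=(f^*)'(2a)-(f^*)'(2-2a)\le(f^*)'(2a_0)<0.$$
Compare $a=a_0$ with $a=a_0(1-1/(2\sqrt n))$. The values of $D_f$ differ by order $n^{-1/2}$. The KL divergence between the two sample laws is at most $1/12$, so Pinsker's inequality and (5) give the bound.

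For MAUVE, take $a_0=1/4$. Decreasing $a$ increases every $L_\lambda$. By (2), $(f_\lambda^*)'(1/2)\le-\frac14\log\frac54$ for $\lambda\in[1/4,3/4]$. Property 4(c) again gives a gap of order $n^{-1/2}$.

This proves the theorem when $d<n^{1/3}$ or when $n$ is bounded, since then $d\log n/n=O(n^{-1/2})$.

**The term $d\log n/n$.** Use the priors of Section B.1. Lemma 11 gives the total variation condition for (5). If $\Phi=D_f$, steepness gives $|(f^*)'(\delta)|\ge c_1\log n$ for large $n$, with $c_1>0$ depending on $f$ and $\alpha$. Lemma 12 and (5) yield
$$\mathcal R_{n,d}(D_f)\ge\tfrac14\omega_0\varepsilon(c_1\log n-\kappa)-C_\alpha\kappa\varepsilon.$$

For MAUVE, let $L^{(i)}$ be the linearized cost of $(P_{\omega_i},Q_{\omega_i})$. Lemma 12(a) applies to all $f_\lambda$ at once with $\kappa=1$. By Property 4(a) and (b),
$$\mathbb E_{\Pi_i}|\mathrm{MAUVE}(P,Q)-M(L^{(i)})|\le2cC_\alpha\varepsilon.$$
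Lemma 12(b) and (2) show that $L^{(0)}\ge L^{(1)}$ everywhere, and that
$$L^{(0)}_\lambda-L^{(1)}_\lambda\ge\omega_0\varepsilon\Big(\frac14\log\frac1{4\delta}-1\Big)\qquad\text{for }\lambda\in[1/4,3/4].$$
The pair $(P_\omega,Q_\omega)$ with $\omega=0$ has $L^1$ distance at least $1-2\varepsilon\ge1/2$. By Property 4(c), $M(L^{(1)})-M(L^{(0)})$ is thus at least a positive constant times $\varepsilon\log n$ for large $n$. Now apply (5).

In both cases, the error is at least a positive constant times $\varepsilon\log n$ for large $n$. By (6), this has order $d\log n/n$.

In each construction, $P$ is the same for all parameter values, so revealing it changes nothing. MAUVE, FI and Mid are symmetric in their arguments, which gives the statement with $Q$ revealed. ∎

**Remark 13 (Finite support and bounded weights).** The main construction can be discretized. Condition the priors on all entries of all $g_{b,l}$ being at most $\log n$ in absolute value. This event has probability $1-o(1)$. The tuples with $\max\{|y|,\|z\|_\infty\}>n$ then have mass at most $n^{-10}$ under both distributions. Send them to $\star$.

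By compactness, the remaining tuples can be split into finitely many cells on which $\log r$ varies by at most $n^{-10}$, for all remaining parameter values. Send each cell to one of its points. Let $P'$ be the image of $P$, and let $Q'$ be proportional to $rP'$.

Then $Q'$ is within $O(n^{-10})$ in total variation of the image of $Q$. Each divergence changes by $O(\kappa n^{-10})$, because $f^*(r)$ and $|r(f^*)'(r)|$ are both at most $\kappa(1+r)$. The proof therefore applies to $(P',Q')$. Its features, and its coefficients in (7), are bounded by fixed powers of $n$. After rescaling the embedding into the unit ball, $\|w\|$ is still polynomial in $n$.

*Proof of Proposition 8.* The term $n^{-1/2}$ was proved above for all $d$, and it suffices when $d\le2$. Let $d\ge3$ and $\varepsilon=\frac18\min\{1,(d-2)/n\}$. Write points as $(u,z,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$.

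With probability $1-\varepsilon$, a sample is $(\pm1,0,0)$. The plus sign has probability $3/4$ under $P$ and $1/4$ under $Q$. Otherwise the sample is
$$\big(0,\ z,\ \langle g,z\rangle+\tau(\zeta\pm h)\big),$$
where $z$ and $\zeta$ are independent standard Gaussians, and the sign is plus for $P$ and minus for $Q$. The log-likelihood ratio is $u\log3+2h(y-\langle g,z\rangle)/\tau$, so the pair lies in $\mathcal M_d$.

Draw $g\sim\mathcal N(0,I_{d-2})$ and compare $h=0$ with $h=1$. By Markov's inequality, with probability at least $3/4$, at most $d-2$ of the $2n$ samples are of the second kind. Their vectors $z_i$ are then almost surely linearly independent, so $(\langle g,z_i\rangle)_i$ is conditionally a nondegenerate Gaussian vector. On this event, the conditional distance between the hypotheses tends to zero as $\tau\to0$. By dominated convergence, the total distance is at most $1/2$ for small $\tau$.

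For every $g$ and $\tau$, passing from $h=0$ to $h=1$ increases $D_f$ by $\varepsilon D_f(\mathcal N(1,1)\Vert\mathcal N(-1,1))$. The last divergence is positive for steep $f$. It is also bounded away from zero over the generators $f_\lambda$ with $\lambda\in[1/4,3/4]$. The result follows from (5), using Property 4(c) for MAUVE. ∎

## References

- F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.
- B. Beckermann and G. Labahn. A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.*, 1994.
- E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
- X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
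- L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- J. Djolonga, M. Lucic, M. Cuturi, O. Bachem, O. Bousquet, and S. Gelly. Precision-recall curves using information divergence frontiers. *AISTATS*, 2020.
- Y. Han, J. Jiao, and T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124, 2016.
- J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- T. Kanamori, T. Suzuki, and M. Sugiyama. $f$-divergence estimation and two-sample homogeneity test under semiparametric density-ratio models. *IEEE Trans. Inf. Theory*, 2012.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
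- L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi, and Z. Harchaoui. Divergence frontiers for generative models: Sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.
- X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- K. Pillutla, L. Liu, J. Thickstun, S. Welleck, S. Swayamdipta, R. Zellers, S. Oh, Y. Choi, and Z. Harchaoui. MAUVE scores for generative models: Theory and practice. *JMLR*, 24, 2023.
- S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. *JMLR*, 23, 2022.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
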